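# A short proof of the limit theorem behind a goodness-of-fit test for bivariate extreme-value copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit test of Genest, Kojadinovic, Nešlehová and Yan [*Bernoulli* **17** (2011) 253–275] rests on the weak convergence of two rank-based estimators of the Pickands dependence function, stated there for left-tail decreasing copulas with a continuous density. Existing proofs pass through a refined analysis of the empirical copula process. In this paper, the result is derived from Donsker's theorem and two elementary moment bounds. The main observation is that the logarithm of a minimum is controlled by the relative errors of its arguments, and that the relative error of a rank is controlled by a binomial calculation. The argument makes no use of tail monotonicity or of the continuity of the density. It covers every absolutely continuous copula and every extreme-value copula whose Pickands dependence function is differentiable.

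## 1. Introduction

Consider a random sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from a distribution with continuous margins $F$, $G$ and copula $C$. The pairs $Z_i^*=(U_i^*,V_i^*)=(F(X_i),G(Y_i))$ form a sample from $C$, but they cannot be observed when the margins are unknown. Inference is then based on the pairs $Z_i=(U_i,V_i)$ of normalized ranks, where
$$
U_i=\frac1{n+1}\sum_{j=1}^n\mathbf 1(X_j\le X_i),\qquad V_i=\frac1{n+1}\sum_{j=1}^n\mathbf 1(Y_j\le Y_i).
$$

An extreme-value copula satisfies $C(x^{1-t},x^t)=x^{A(t)}$ for all $x\in(0,1)$ and $t\in[0,1]$, where $A$ is its Pickands dependence function. Estimators of $A$ were proposed by Pickands [7] and by Capéraà *et al.* [2]. Their rank-based versions, $A_n^{\rm P}$ and $A_n^{\rm CFG}$, were shown to be asymptotically Gaussian by Genest and Segers [5]. Genest *et al.* [4] built a goodness-of-fit test on these estimators. Their main limit theorem ([4], Proposition 2) extends the weak convergence to copulas that are left-tail decreasing (LTD) in both variables and have a continuous density.

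The proofs in [4, 5], like that of Gudendorf and Segers [6] in higher dimensions, write the estimation error as an improper integral of the empirical copula process. The integral is truncated at levels depending on $n$, and the process is replaced by the almost sure representation of Stute [12]. The resulting terms are treated by a limit theorem for weighted bivariate empirical processes. Stute's representation in turn calls for conditions on all second-order derivatives of $C$; see Segers [11]. Berghaus *et al.* [1] gave a brief deduction from the weighted convergence of the empirical copula process. The work then lies in that theorem, which involves second-order conditions, oscillation moduli and weighted quantile processes.

This paper gives a proof that needs none of these tools, nor even the convergence of the empirical copula process. The estimators are treated as averages of scores, and the scores are linearized. This strategy goes back to Chernoff and Savage [3] and Ruymgaart *et al.* [10], and the use of almost surely convergent versions in this context goes back to Pyke and Shorack [8]. Van der Vaart and Wellner [14] and Radulović *et al.* [9] showed that no smoothness of $C$ is required when the scores are bounded and smooth. The scores at hand are unbounded, and they have a kink whose location moves with $t$. The contribution made here is a moment bound, uniform in $t$ and valid for all copulas, which reduces both difficulties to uniform integrability.

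The estimators and the moment bounds are presented in Section 2, and the limit theorem is stated in Section 3. Its consequences for the test are drawn in Section 4. Complete proofs are given in three appendices.

## 2. Rank-based estimators

### 2.1. Representation as averages of scores

For $z=(u,v)\in(0,1)^2$ and $t\in[0,1]$, let
$$
\xi_t(z)=\min\Bigl\{\frac{-\log(u)}{1-t},\frac{-\log(v)}{t}\Bigr\},
$$
where a ratio with zero denominator is infinite. Observe that
$$
\min\{-\log(u),-\log(v)\}\le \xi_t(z)\le-\log(uv). \tag{1}
$$
To treat both estimators at once, set $\varphi(s)=s$ in the Pickands case and $\varphi(s)=\log(s)$ in the CFG case. Write
$$
f_t=\varphi\circ\xi_t,\qquad \mu_n(t)=\frac1n\sum_{i=1}^n f_t(Z_i),\qquad \mu(t)=\int f_t\,\mathrm dC .
$$
By (1), $\sup_t|f_t|$ is $C$-integrable. Thus $\mu$ is continuous, and it is positive in the Pickands case. With the appropriate choice of $\varphi$, the estimators and their targets are
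$$
A_n^{\rm P}=1/\mu_n,\quad A_C^{\rm P}=1/\mu,\qquad A_n^{\rm CFG}=e^{-\gamma-\mu_n},\quad A_C^{\rm CFG}=e^{-\gamma-\mu}, \tag{2}
$$
where $\gamma$ is Euler's constant.

For $s>0$, put $z_t(s)=(e^{-s(1-t)},e^{-st})$. Then $\xi_t(z)\ge s$ if and only if $z\le z_t(s)$ componentwise. Hence, as in [5],
$$
f_t(z)=\varphi(1)+\int_0^\infty[\mathbf 1\{z\le z_t(s)\}-\mathbf 1(s\le1)]\,\varphi'(s)\,\mathrm ds. \tag{3}
$$
Integrating with respect to $C$ and setting $x=e^{-s}$, one recovers the definitions used in [4], namely
$$
\frac1{A_C^{\rm P}(t)}=\int_0^1C(x^{1-t},x^t)\frac{\mathrm dx}x,\qquad
\log A_C^{\rm CFG}(t)=-\gamma+\int_0^1\frac{C(x^{1-t},x^t)-\mathbf 1(x>e^{-1})}{x\log(x)}\,\mathrm dx .
$$
Both functions equal $A$ when $C$ is an extreme-value copula.

### 2.2. Two moment bounds

Let $C_n^*$ be the empirical distribution function of $Z_1^*,\dots,Z_n^*$, and let $\alpha_n=\sqrt n\,(C_n^*-C)$. In view of (3),
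$$
\sqrt n\,(\mu_n-\mu)=I_n+J_n, \tag{4}
$$
where
$$
I_n(t)=\int_0^\infty\alpha_n\{z_t(s)\}\varphi'(s)\,\mathrm ds,\qquad
J_n(t)=\frac1n\sum_{i=1}^n\sqrt n\,\{f_t(Z_i)-f_t(Z_i^*)\}.
$$
The first term is the error that would be made with known margins, and the second is the effect of using ranks. The following result, proved in Appendix A, supplies one bound for each. Here $\|\cdot\|_r$ is the $L^r$-norm of a random variable, and suprema in $t$ are over $[0,1]$.

**Proposition 1.** *There is an absolute constant $K$ such that the following hold for every copula $C$ and every $n\ge1$:*

(a) $\bigl\|\sup_t\sqrt n\,|f_t(Z_1)-f_t(Z_1^*)|\bigr\|_{6/5}\le K$;

(b) $\bigl\|\sup_t|\alpha_n\{z_t(s)\}|\bigr\|_2\le14\sqrt{q(s)}$ *for all $s>0$, where* $q(s)=\min(1-e^{-s},2e^{-s/2})$.

All that matters about the exponent in (a) is that it exceeds 1.

## 3. Asymptotic distribution of the estimators

For $t\in(0,1)$, the score $f_t$ is smooth except on the curve $\Gamma_t=\{z_t(s):s>0\}$. The only assumption needed is that
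$$
\Pr(Z_1^*\in\Gamma_t)=0\quad\text{for every }t\in(0,1). \tag{5}
$$

Let $\alpha$ be the $C$-Brownian bridge, that is, the continuous centered Gaussian process on $[0,1]^2$ with covariance $C(z\wedge z')-C(z)C(z')$. The limits are expressed in terms of the usual process
$$
\mathbb C(u,v)=\alpha(u,v)-\dot C_1(u,v)\alpha(u,1)-\dot C_2(u,v)\alpha(1,v),
$$
where $\dot C_1$ and $\dot C_2$ are the partial derivatives of $C$. A term containing the factor $\alpha(1,1)=0$ is taken to be zero. The proof shows that under (5), these derivatives exist almost everywhere along each curve $\Gamma_t$ with $t\in(0,1)$.

**Proposition 2.** *Suppose that $C$ satisfies (5). Then, as $n\to\infty$,*
$$
\sqrt n\,(A_n^{\rm P}-A_C^{\rm P})\rightsquigarrow\mathbb A_C^{\rm P},\qquad
\sqrt n\,(A_n^{\rm CFG}-A_C^{\rm CFG})\rightsquigarrow\mathbb A_C^{\rm CFG}
$$
*in $\mathcal C[0,1]$. The limits are the centered Gaussian processes*
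$$
\mathbb A_C^{\rm P}(t)=-\{A_C^{\rm P}(t)\}^2\int_0^1\mathbb C(x^{1-t},x^t)\frac{\mathrm dx}x,\qquad
\mathbb A_C^{\rm CFG}(t)=A_C^{\rm CFG}(t)\int_0^1\mathbb C(x^{1-t},x^t)\frac{\mathrm dx}{x\log(x)} .
$$

The proof is in Appendix B. Each $\Gamma_t$ has Lebesgue measure zero, so (5) holds whenever $C$ has a density. Proposition 2 of [4] is therefore a special case.

**Remark.** Condition (5) says that $\log(V_1^*)/\log(U_1^*V_1^*)$ has no atoms. For an extreme-value copula, the distribution function of this ratio is $t+t(1-t)A'(t)/A(t)$, where $A'$ is the right derivative of $A$ [2]. Thus (5) holds exactly when $A$ is differentiable on $(0,1)$. In particular, Proposition 2 contains Theorem 3.2 of [5], in which two continuous derivatives are assumed.

## 4. Null distribution of the goodness-of-fit statistic

Consider the hypothesis that $C$ belongs to a family $\{C_\theta:\theta\in\mathcal O\}$, where $\mathcal O\subset\mathbb R^p$ is open. Let $A_n$ be either estimator, let $A_\theta$ be its target (2) under $C_\theta$, and let $\theta_n$ be an estimator of $\theta$. The test of Genest *et al.* [4] rejects for large values of
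$$
S_n=\int_0^1n\,|A_n(t)-A_{\theta_n}(t)|^2\,\mathrm dt .
$$
As in [4], assume that the gradient $\dot A_\theta(t)$ with respect to $\theta$ exists and that, at the true value $\theta_0$,
$$
\lim_{\theta\to\theta_0}\sup_t\|\dot A_\theta(t)-\dot A_{\theta_0}(t)\|=0. \tag{6}
$$
Write $\mathbb A_n=\sqrt n\,(A_n-A_{\theta_0})$ and $\Theta_n=\sqrt n\,(\theta_n-\theta_0)$.

**Proposition 3.** *Suppose that $C=C_{\theta_0}$ and that (6) holds.*

(a) *If $(\mathbb A_n,\Theta_n)$ has a Gaussian weak limit $(\mathbb A,\Theta)$, then $\sqrt n\,(A_n-A_{\theta_n})\rightsquigarrow\mathbb A-\dot A_{\theta_0}^\top\Theta$ in $\mathcal C[0,1]$, and $S_n\rightsquigarrow\int_0^1\{\mathbb A(t)-\dot A_{\theta_0}^\top(t)\Theta\}^2\,\mathrm dt$.*

(b) *Suppose that $C$ satisfies (5) and that $\Theta_n=n^{-1/2}\sum_{i=1}^n\psi(Z_i^*)+o_P(1)$, where $\psi(Z_1^*)$ is centered and square integrable. Then the hypothesis of* (a) *holds, with $\mathbb A$ as given in Proposition 2.*

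Part (a) contains Propositions 1 and 4 of [4]. Part (b) gives a sufficient condition for the joint convergence that is assumed there. Both parts are proved in Appendix C.

## 5. Conclusion

The LTD condition enters the argument of [4] through bounds on $C$ and its partial derivatives near the boundary of the unit square. When ranks are compared with the unobserved sample one pair at a time, and on a logarithmic scale, the boundary is controlled by the margins alone. The copula then matters only through the mass that it assigns to the kinks of the scores.

Only independent observations were considered here, whereas the methods of [1] also allow for serial dependence. The conditions listed in [4] for the validity of the parametric bootstrap were not revisited.

## Appendix A: Proof of Proposition 1

**Part (a).** Given $U_1^*=u$, the rank $N=(n+1)U_1$ is one plus a binomial variable with parameters $n-1$ and $u$. Hence
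$$
\mathrm E(N\mid U_1^*=u)=1+(n-1)u,\qquad \mathrm E(1/N\mid U_1^*=u)=\frac{1-(1-u)^n}{nu}\le\frac1{nu}.
$$
Because $\log^2(x)\le x+1/x-2$ for all $x>0$, it follows that
$$
\mathrm E\{\log^2(U_1/U_1^*)\mid U_1^*=u\}\le\frac{1+(n-1)u}{(n+1)u}+\frac{n+1}n-2\le\frac1{nu}.
$$
By Jensen's inequality,
$$
\mathrm E\,|\sqrt n\log(U_1/U_1^*)|^{3/2}\le\int_0^1u^{-3/4}\,\mathrm du=4 .
$$
Now $1-U_1$, $V_1$ and $1-V_1$ are the normalized ranks of $1-U_1^*$, $V_1^*$ and $1-V_1^*$, so the same bound applies to them. Thus $\|\sqrt n\,D\|_{3/2}$ is bounded by an absolute constant, where
$$
D=\Bigl|\log\frac{U_1}{U_1^*}\Bigr|+\Bigl|\log\frac{1-U_1}{1-U_1^*}\Bigr|+\Bigl|\log\frac{V_1}{V_1^*}\Bigr|+\Bigl|\log\frac{1-V_1}{1-V_1^*}\Bigr| .
$$

The function $\lambda(u)=\log\{-\log(u)\}$ satisfies $|\lambda'(u)|=1/|u\log(u)|\le1/u+1/(1-u)$. Furthermore,
$$
\log\xi_t(u,v)=\min\{\lambda(u)-\log(1-t),\ \lambda(v)-\log(t)\}.
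$$
A minimum changes by no more than the largest change in its arguments. Therefore,
$$
\sup_t|\log\xi_t(Z_1)-\log\xi_t(Z_1^*)|\le D,
$$
which settles the CFG case.

For the Pickands case, combine (1) with the inequality $|a-b|\le\max(a,b)\,|\log(a/b)|$, valid for $a,b>0$, to get
$$
\sup_t|\xi_t(Z_1)-\xi_t(Z_1^*)|\le DL,\qquad L=-\log(U_1V_1U_1^*V_1^*).
$$
The norm $\|L\|_6$ is bounded by an absolute constant. Indeed, $-\log(U_1^*)$ is a unit exponential variable,
$$
\mathrm E\log^6(U_1)=\frac1n\sum_{k=1}^n\log^6\Bigl(\frac k{n+1}\Bigr)\le2\int_0^1\log^6(u)\,\mathrm du,
$$
and likewise for the second coordinate. Hölder's inequality gives $\|\sqrt n\,DL\|_{6/5}\le\|\sqrt n\,D\|_{3/2}\|L\|_6$, whence the claim.

**Part (b).** Fix $s>0$ and use the coordinates $a=-\log(u)$, $b=-\log(v)$. Then
$$
\mathbf 1\{z\le z_t(s)\}=\mathbf 1(a\ge s)+\mathbf 1\{a+b\ge s,\ s(1-t)\le a<s\}-\mathbf 1(a+b\ge s,\ b<st). \tag{7}
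$$
Indeed, all terms vanish if $a+b<s$, and otherwise $b<st$ implies $a>s(1-t)$.

The first indicator on the right does not depend on $t$ and has variance at most $q(s)$. Each of the other two is the indicator of a set $B_t$ that increases with $t$ and whose probability $p_t$ under $C$ satisfies $p_t\le q(s)\le9/10$. For such a family, put $W(t)=n^{-1/2}\sum_i\{\mathbf 1(Z_i^*\in B_t)-p_t\}$. The process
$$
\frac{W(t)}{1-p_t}=\frac1{\sqrt n}\sum_{i=1}^n\Bigl\{1-\frac{\mathbf 1(Z_i^*\notin B_t)}{1-p_t}\Bigr\}
$$
is a martingale in $t$ whose paths are continuous from one side. By Doob's inequality,
$$
\mathrm E\sup_tW^2(t)\le4p_1/(1-p_1)\le40\,q(s).
$$
The claim follows from (7) and Minkowski's inequality, as $1+2\sqrt{40}<14$. ∎

## Appendix B: Proof of Proposition 2

Two textbook facts are used.

(F1) By Donsker's theorem, $\alpha_n\rightsquigarrow\alpha$ in $\ell^\infty([0,1]^2)$. By the almost sure representation theorem ([13], Theorem 1.10.4 and Addendum 1.10.5), one can define $\alpha$ and, for each $n$, a sample of size $n$ from $C$ on a common probability space, in such a way that $\alpha_n\to\alpha$ uniformly, almost surely.

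(F2) Let $P_n\to P$ weakly be probability measures on $[0,1]^2$. Let $h_n$ and $h$ be Borel functions such that $h_n(z_n)\to h(z)$ whenever $z_n\to z$ and $z$ lies outside a fixed $P$-null set. If $\sup_n\int|h_n|^{6/5}\,\mathrm dP_n<\infty$, then $h$ is $P$-integrable and $\int h_n\,\mathrm dP_n\to\int h\,\mathrm dP$. This is the extended continuous mapping theorem ([13], Theorem 1.11.1) followed by uniform integrability.

Work on the space provided by (F1). It will be shown that both terms in (4) converge uniformly in probability.

**Convergence of $I_n$.** Let $\Delta_n(s)=\sup_t|(\alpha_n-\alpha)\{z_t(s)\}|$, which tends to zero almost surely. By Fatou's lemma, Proposition 1(b) also holds for $\alpha$. Thus $\|\Delta_n(s)\|_2\le28\sqrt{q(s)}$, and so $\mathrm E\Delta_n(s)\to0$ for every $s$.

For both choices of $\varphi$, the function $\sqrt q\,\varphi'$ is integrable on $(0,\infty)$. By dominated convergence, the process
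$$
I(t)=\int_0^\infty\alpha\{z_t(s)\}\varphi'(s)\,\mathrm ds
$$
is almost surely well defined and continuous, and
$$
\mathrm E\sup_t|I_n(t)-I(t)|\le\int_0^\infty\mathrm E\Delta_n(s)\,\varphi'(s)\,\mathrm ds\to0 .
$$

**Convergence of $J_n$.** Put $r_n(u,v)=\frac n{n+1}(C_n^*(u,1),C_n^*(1,v))$. Almost surely, $Z_i=r_n(Z_i^*)$ for all $i$, $C_n^*\to C$ weakly and
$$
\sqrt n\,\{r_n(z)-z\}\to\beta(z)=(\alpha(u,1),\alpha(1,v))\quad\text{uniformly in }z=(u,v). \tag{8}
$$
Set $g_n(t,z)=\sqrt n\,[f_t\{r_n(z)\}-f_t(z)]$ if $z$ and $r_n(z)$ lie in $(0,1)^2$, and $g_n(t,z)=0$ otherwise. Then $J_n(t)=\int g_n(t,z)\,\mathrm dC_n^*(z)$. By exchangeability and Proposition 1(a),
$$
M_n=\int\sup_t|g_n(t,z)|^{6/5}\,\mathrm dC_n^*(z)\quad\text{satisfies}\quad\mathrm EM_n\le K^{6/5}. \tag{9}
$$

Fix an outcome for which the almost sure statements above hold. Let $t_n\to t\in[0,1]$ and $z_n\to z\in(0,1)^2\setminus\Gamma_t$. Throughout a neighborhood of $(t,z)$, the minimum defining $\xi$ is attained by the same term. This remains true if $t\in\{0,1\}$, because the other term then tends to infinity. Hence $\nabla f_t(z)$ is jointly continuous in that neighborhood, and the mean value theorem and (8) yield
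$$
g_n(t_n,z_n)\to\nabla f_t(z)^\top\beta(z).
$$
By (5), the excluded points $z$ form a $C$-null set. Along any subsequence on which $M_n$ is bounded, (F2) therefore gives
$$
J_n(t_n)\to J(t)=\int\nabla f_t(z)^\top\beta(z)\,\mathrm dC(z).
$$
As this holds for every convergent sequence $(t_n)$ in the compact set $[0,1]$, the function $J$ is continuous and $J_n\to J$ uniformly along the subsequence.

By (9) and Fatou's lemma, such a subsequence exists almost surely, so $J$ is almost surely well defined and continuous. Moreover, the preceding argument shows that, for every $m>0$,
$$
\mathbf 1(M_n\le m)\sup_t|J_n(t)-J(t)|\to0\quad\text{almost surely}.
$$
Since $\Pr(M_n>m)\le K^{6/5}/m$ for all $n$, it follows that $J_n\to J$ uniformly in probability.

**Identification of the limit.** Off $\Gamma_t$, only one component of $\nabla f_t$ is non-zero at any given point. Thus $J(t)$ is the sum of two absolutely convergent integrals, one for each coordinate. Let $Q(u,v)=\Pr(V_1^*\le v\mid U_1^*=u)$ be a regular conditional distribution function. For $t<1$ and $u=e^{-s(1-t)}$, one has
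$$
\frac{\partial f_t}{\partial u}(u,v)=-\frac{\varphi'(s)}{(1-t)u}\,\mathbf 1(v\le e^{-st})
$$
off $\Gamma_t$. Integrating first in $v$ and then changing variables from $u$ to $s$, one finds
$$
\int\frac{\partial f_t}{\partial u}(u,v)\,\alpha(u,1)\,\mathrm dC(u,v)=-\int_0^\infty Q\{z_t(s)\}\,\alpha(e^{-s(1-t)},1)\,\varphi'(s)\,\mathrm ds. \tag{10}
$$
For $t=1$, both sides vanish.

In (10), $Q$ may be replaced by $\dot C_1$. For $t=0$, both equal 1. For $t\in(0,1)$, note that $C(u,v)=\int_0^uQ(w,v)\,\mathrm dw$. Hence, for almost every $u$, the relation $\dot C_1(u,v)=Q(u,v)$ holds for all rational $v$. It extends to all continuity points of $Q(u,\cdot)$, because the difference quotients of $C$ in $u$ are non-decreasing in $v$. By (5), $u^{t/(1-t)}$ is such a point for almost every $u$.

The second coordinate is handled symmetrically. Combining the three steps, one concludes that
$$
\sqrt n\,(\mu_n-\mu)\to\mathbb B=I+J,\qquad \mathbb B(t)=\int_0^\infty\mathbb C\{z_t(s)\}\varphi'(s)\,\mathrm ds,
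$$
uniformly in probability. Each $\mathbb B(t)$ is the almost sure limit, as $k\to\infty$, of the corresponding integrals over $[1/k,k]$. These are continuous linear functionals of $\alpha$, so $\mathbb B$ is centered Gaussian.

Finally, (2) and the mean value theorem give
$$
\sqrt n\,(A_n^{\rm P}-A_C^{\rm P})\to-(A_C^{\rm P})^2\,\mathbb B,\qquad
\sqrt n\,(A_n^{\rm CFG}-A_C^{\rm CFG})\to-A_C^{\rm CFG}\,\mathbb B
$$
uniformly in probability, with $\varphi'(s)=1$ and $\varphi'(s)=1/s$, respectively. The substitution $x=e^{-s}$ puts these limits in the stated form. ∎

## Appendix C: Proof of Proposition 3

Part (a) is the delta method, as in [4]. By the mean value theorem and (6),
$$
\sup_t|A_{\theta_0+h}(t)-A_{\theta_0}(t)-\dot A_{\theta_0}^\top(t)h|=o(\|h\|)\quad\text{as }h\to0 .
$$
In particular, each component of $\dot A_{\theta_0}$ is a uniform limit of continuous functions, and hence is continuous. As $\Theta_n$ is tight,
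$$
\sqrt n\,(A_n-A_{\theta_n})=\mathbb A_n-\dot A_{\theta_0}^\top\Theta_n+o_P(1)
$$
in $\mathcal C[0,1]$. Both claims follow from the continuous mapping theorem.

For part (b), the multivariate central limit theorem and the asymptotic tightness of $\alpha_n$ show that $(\alpha_n,\Theta_n)$ has a centered Gaussian limit $(\alpha,\Theta)$. Apply the representation theorem in (F1) to this pair. Appendix B then shows that $(\mathbb A_n,\Theta_n)\to(\mathbb A,\Theta)$ in probability. The limit is jointly Gaussian because each $\mathbb A(t)$ is an almost sure limit of continuous linear functionals of $\alpha$. ∎
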